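# Critical Weights in Optimal Decision Tree Design

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A probabilistic decision tree can be rated by its expected number of tests plus ρ times its error probability. This paper determines how the weight ρ governs the size of the smallest optimal tree and the difficulty of finding it. For binary tests that are independent given the state, there are two critical weights, 4 and 2+√5. Below 4, the height is bounded independently of the decision table. From 4 to 2+√5, the size is unbounded but at most cubic in the number of tests. Above 2+√5, it can be exponential. For every fixed rational weight in these three ranges, the exact design problem is in P, NP-complete, and PSPACE-complete, respectively. The lower bounds let the number of states grow with the number of tests. Both critical weights are also determined for every larger number of test outcomes.

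## 1. Introduction

A decision tree identifies an unknown state by executing tests one after another and then making a guess. More tests take more time but leave fewer errors. Ohta and Kanaya [1] balanced the two by the cost $C=W+\rho D$, where $W$ is the expected number of tests and $D$ is the error probability. They derived an entropy bound for $C$ and used it in a branch-and-bound search for the strict optimum. With $\rho=6$ and $\rho=8$, their measured computing time still grew exponentially with the number $N$ of tests.

Several related problems are known to be hard. Hyafil and Rivest [2] proved NP-completeness for error-free identification by deterministic tests, which corresponds to a weight growing with the table. Krause and Guestrin [3] proved PP-hardness for planning conditionally independent observations under a value-of-information objective. Zong et al. [4] recently placed the optimal expected cost of evaluating a Boolean formula between #P-hardness and polynomial space. These results do not say what happens to $C$ at a given constant weight.

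The size of an optimal tree is not evident either. When each leaf carries a fixed penalty, as in Ref. (5), a size bound is immediate. Under $C$, however, a subtree is charged only in proportion to its probability, so a large subtree can be almost free. Sequential analysis gives sufficient conditions for a Bayes procedure to be truncated [6], but these depend on the sampling model.

This paper asks which weights force a small optimal tree for *every* table, and whether the difficulty of the design changes at the same weights. Table 1 gives the answer for binary tests. We know of no earlier treatment of this question.

**Table 1** Binary tests, with an unrestricted number of states.

| Weight | Smallest optimal tree, worst case | Exact design, fixed rational $\rho$ |
|---|---|---|
| $\rho<4$ | bounded height, of order $(4-\rho)^{-1/2}$ as $\rho\to4$ | in P |
| $4\le\rho\le2+\sqrt5$ | between $N+1$ and $O(N^3)$ leaves | NP-complete |
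| $\rho>2+\sqrt5$ | $2^{\Theta(N)}$ leaves | PSPACE-complete |

Two proof devices are borrowed. The counting in Theorem 1 is that for trees of bounded rank [7], and the representation of clauses by hidden states comes from Papadimitriou and Tsitsiklis [8]. The square roots of the two critical weights are also the thresholds of Hoffman and Shearer for limit points of graph spectral radii [9], [10], where a similar fractional linear recurrence appears. No spectral result is used here.

## 2. Preliminaries

There are $K$ states and $N$ tests, each with outcomes $0,\dots,b-1$. A probabilistic decision table lists the prior probability $Q(u)$ of each state $u$ and the probability $P_t(o|u)$ that test $t$ gives outcome $o$ under $u$. A test is *deterministic* if all its probabilities are 0 or 1, and a table is deterministic if all its tests are. The model is that of Ref. (1).

**Assumptions:** (1) An action is a guess of the state, with loss 0 if it is right and 1 otherwise. (2) Given the state, the tests are independent. (3) No test is executed twice.

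Each internal node of a tree specifies a test and has $b$ sons. Each leaf specifies a guess. For a weight $\rho>0$, the cost is

$$C=W+\rho D. \tag{1}$$

For a node $v$ of positive probability, let $C(v)$ be the cost of its subtree conditioned on arrival at $v$. If its sons $v_o$ have conditional probabilities $p_o$, Theorem 1 of Ref. (1) gives

$$C(v)=1+\sum_o p_o\,C(v_o). \tag{2}$$

In an optimal tree, the subtree at such a node is an optimal continuation, and the node never executes a test whose outcome is certain.

**Definition:** A *reduced* tree is an optimal tree with the fewest nodes. For $b=2$, let $S_\rho(N)$ be the largest number of leaves of a reduced tree over all tables with at most $N$ tests. Let $H_\rho$ be the supremum of the heights of reduced trees over all tables.

For fixed $b$ and fixed rational $\rho$, the problem $\mathrm{DESIGN}(b,\rho)$ is to decide whether a given table has a tree of cost at most a given bound. All input numbers are rationals written in binary.

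We write $\varphi=(1+\sqrt5)/2$, so that

$$\varphi^2=\varphi+1,\qquad \varphi^3=2+\sqrt5=4+\varphi^{-3}.$$

We also write $a_+=\max(a,0)$. Sections 3 and 4 assume $b=2$.

## 3. Upper Bounds of Tree Size

In this section, $v$ is an internal node of a reduced tree. Both of its sons have positive probability. Take them in either order. The first has conditional probability $p$ and cost $x$. The second has conditional probability $q=1-p$, cost $y$, and height $h$. Let $M$ be the largest posterior probability of a state at $v$.

**Lemma 1:** The following inequalities hold:

$$p(\rho+h-x)>1, \tag{3}$$

$$\rho M<p(\rho-1-x)+q(\rho-1-y). \tag{4}$$

*Proof:* Any smaller tree placed at $v$ costs strictly more than $C(v)=1+px+qy$. The subtree of the second son, placed at $v$, costs at most $qy+p(h+\rho)$. This gives Eq. (3). The best leaf costs $\rho(1-M)$, which gives Eq. (4). □

In particular, if the second son is a leaf, then $x<\rho$ and

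$$C(v)\ge1+px\ge\frac{\rho}{\rho-x}. \tag{5}$$

This relation suggests the two critical weights. The map $x\mapsto\rho/(\rho-x)$ has real fixed points only when $\rho\ge4$, and a long chain of tests can then have a cost near the lower one. Joining two such chains adds 1 to the cost. Further iteration undoes this increase only if the fixed points are more than 1 apart, that is, if $\rho>2+\sqrt5$. The following lemmas show that other tree shapes do not lower either value.

**Lemma 2:** We have

$$q(\rho-1-y)\le\rho M+(\rho-4)_+\,q. \tag{6}$$

If $h\ge3$, the left side is at most $\rho M$ for $\rho\le17/4$, and at most $3\rho M/4$ for $\rho\le4$.

*Proof:* Let $l$ range over the leaves of the second son's subtree, and let $d_l$ be the depth of $l$ in that subtree. Given arrival at $v$, let $\omega_l$ be the probability of reaching $l$, and $s_l$ the probability of reaching $l$ and guessing correctly. Then $s_l\le\omega_l$, $s_l\le M$, and

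$$q(\rho-1-y)=\sum_l\bigl(\rho s_l-(1+d_l)\omega_l\bigr)\le\sum_l(\rho-1-d_l)s_l .$$

The last sum divided by $\rho$ is nondecreasing in $\rho$. Hence a bound of the form $c\rho M$ at one weight holds at all smaller weights.

We use the Kraft equality $\sum_l2^{-d_l}=1$. Since $(3-d)_+\le4\cdot2^{-d}$, the sum is at most $4M$ at $\rho=4$. Raising $\rho$ adds at most $(\rho-4)q$. This proves Eq. (6).

If $h\ge3$, the leaves with $d_l\ge3$ contribute at least $1/4$ to the Kraft sum. The bound at $\rho=4$ therefore improves to $3M$. Also, $(13/4-d)_+$ is at most $5\cdot2^{-d}$ for $d\le2$ and at most $2\cdot2^{-d}$ for $d\ge3$. Thus the sum at $\rho=17/4$ is at most $(15/4+2/4)M=17M/4$. □

**Lemma 3:** If $\rho\le\varphi^3$, a node of height $n$ has cost at least $\varphi-\delta_n$, where $\delta_n=1/(n+\varphi-1)$.

*Proof:* The case $n=0$ holds because $\delta_0=\varphi$. A node with two internal sons has cost at least 2. Any other node of height $n+1$ has a leaf as one son and a node of height $n$ as the other. The right side of Eq. (5) is increasing in $x$ and nonincreasing in $\rho$. By induction, the cost is at least

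$$\frac{\varphi^3}{\varphi^2+\delta_n}=\varphi-\frac1{\varphi/\delta_n+\varphi^{-1}}.$$

Since $\delta_n\le\varphi$, the last denominator is at least $1/\delta_n+\varphi^{-2}+\varphi^{-1}=1/\delta_{n+1}$. □

**Lemma 4:** Let $\rho\le\varphi^3$.

(i) If $x\ge\varphi$, then $C(v)\ge\varphi$.

(ii) If $x\ge\varphi^2$, then $C(v)\ge\varphi^2$.

(iii) In all cases, $x<1+\varphi^2$.

*Proof:* (i) If the second son is internal, $C(v)\ge2$. Otherwise Eq. (5) gives $C(v)\ge\varphi^3/(\varphi^3-\varphi)=\varphi$.

(ii) Equation (3) gives $p>1/(\varphi+h)$, that is, $p>q\delta_h$. By Lemma 3,

$$C(v)\ge1+p\varphi^2+q(\varphi-\delta_h)=\varphi^2+p-q\delta_h>\varphi^2.$$

(iii) Suppose $x\ge1+\varphi^2$. Then $\rho-1-x\le-\varphi^{-2}$, so Eq. (4) requires $q(\rho-1-y)>\rho M$. Since $\varphi^3<17/4$, Lemma 2 forces $h\le2$. Equation (3) now gives $p>\varphi^{-2}$, and hence $q<\varphi^{-1}$. Equations (4) and (6) yield

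$$0<-\varphi^{-2}p+\varphi^{-3}q<-\varphi^{-4}+\varphi^{-4}=0,$$

which is impossible. □

**Theorem 1:** If $\rho\le2+\sqrt5$ and $N\ge1$, then

$$S_\rho(N)\le2\sum_{j=0}^3\binom{N-1}{j}.$$

*Proof:* Give a node level 0, 1, 2, or 3 according as its cost lies in $[0,1)$, $[1,\varphi)$, $[\varphi,\varphi^2)$, or $[\varphi^2,\infty)$. Nodes of level 0 are leaves. By Lemma 4 (i) and (ii), no son has a higher level than its father.

A node other than the root cannot have two sons of its own level. At levels 1, 2, and 3, its cost would then be at least $2$, $\varphi^2$, and $1+\varphi^2$, respectively. The first two values lie above the level, and the third is excluded by Lemma 4 (iii).

Induction with Pascal's rule now shows that a non-root node of level $\lambda$ and height at most $n$ has at most $\sum_{j\le\lambda}\binom nj$ leaves. Apply this to both sons of the root. □

Below 4, the cost increases by a definite amount at every step toward the root. The next lemma is proved in Appendix 1.

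**Lemma 5:** Let $\rho<4$, and put $\psi(x)=\bigl(4-\rho+(x-\rho/2)^2\bigr)/4$. If the first son is internal, then

$$C(v)-x\ge\min\{1/15,\ \psi(x),\ \psi(x-1)\}.$$

**Theorem 2:** If $\rho<4$, then $H_\rho=O\bigl((4-\rho)^{-1/2}\bigr)$, with an absolute constant.

*Proof:* Put $\eta=\sqrt{4-\rho}$ and follow a path of internal nodes upward. The costs increase and stay in $[1,4)$. At most 45 steps raise the cost by $1/15$ or more. Any other step starting at cost $x$ raises it by at least $(\eta^2+\Delta^2)/4$, where $\Delta<4$ is the distance from $x$ to $\{\rho/2,\rho/2+1\}$.

For an integer $0\le j\le4/\eta$, the costs with $j\eta\le\Delta<(j+1)\eta$ lie in four intervals of length $\eta$. At most $1+4/(\eta(1+j^2))$ of these steps start in each interval. The sum over $j$ is $O(1/\eta)$. □

## 4. Lower Bounds of Tree Size

We now construct tables whose unique optimal trees are large. Take ratios $r_1,\dots,r_m\in(0,2/3]$ and put

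$$R_0=1,\quad R_k=r_1\cdots r_k,\quad w_k=(1-r_k)R_{k-1}\ \ (k\le m),\quad w_{m+1}=R_m.$$

We require

$$w_1>w_2>\dots>w_m\ge w_{m+1}. \tag{7}$$

Choose disjoint intervals in $\{1,\dots,m\}$, called *blocks*.

**Definition:** The *ladder table* has the following states and tests.

- An index $k\le m+1$ outside the blocks has one state, of probability $w_k$. An index in a block has two states $(k,0)$ and $(k,1)$, each of probability $w_k/2$.
- Each state of index at most $m$ has a *probe*, which gives 1 on that state and 0 on all others.
- Each block has a *fork*, which gives $o$ on the states $(k,o)$ of that block and a fair random bit on all others.

The *canonical tree* goes through the indices in order. On entering a block, it executes the fork. At each index, it probes the one state still possible and stops if the outcome is 1. If all probes give 0, it guesses the state of index $m+1$. It never errs.

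Outcome 0 of a probe and outcomes 0 and 1 of a fork are called *null*. Consider a history of null outcomes that includes $f$ forks. Define the *mass* of a state as $2^f$ times the joint probability of the state and the history. A probed state has mass 0. An unprobed state of index $k$ has mass $w_k$ outside the blocks. Inside a block, it has mass $w_k/2$ before that block's fork, and mass $w_k$ or 0 after it.

Lemmas 6 and 7 assume that there is no block or that $\rho>4$.

**Lemma 6:** Suppose that, after a null history, all states of index less than $k$ have mass 0 and a state $u$ of index $k\le m$ has mass $w_k$. Then every optimal continuation (i) is a leaf, (ii) starts with the probe of $u$, or (iii) consists of another probe and two leaves. In case (iii), the probe of $u$ with two leaves is also optimal.

*Proof:* We use induction on the number of unused tests, and multiply the cost at each node by the total mass there. Let $Z$ be the total mass of the states other than $u$. By Eq. (7), $u$ has the largest mass, and it is strictly heavier than any other state having a probe.

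Let an optimal continuation start with a test $t$ other than the probe of $u$. If $u$ lies in a block, that block's fork has already been executed. Hence the hypothesis still holds after a null outcome of $t$. By induction, after replacing subtrees of type (iii), each subtree following a null outcome is a leaf or starts with the probe of $u$. Such a leaf may be assumed to guess $u$.

Suppose $t$ probes a state $u'$ of mass $w'<w_k$. If the probe of $u$ follows, exchanging the two probes saves $w_k-w'$, contrary to optimality. If a leaf follows, we are in case (iii), and probing $u$ and otherwise guessing $u'$ has the same cost.

Suppose $t$ is a fork. Let $Z_o$ be the mass of the states other than $u$ after outcome $o$, so that $Z=(Z_0+Z_1)/2$. The cost is $Z+w_k+(c_0+c_1)/2$, where

$$c_o=\begin{cases}\rho Z_o,&\text{if son }o\text{ is a leaf},\\ Z_o+w_k+c'_o,&\text{if son }o\text{ probes }u,\end{cases}$$

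and $c'_o$ is the cost after that probe gives 0. At least one son probes $u$, since otherwise stopping at once is cheaper.

Now probe $u$ first and execute the fork second. Keep the subtrees of cost $c'_o$. At a former leaf, guess the heaviest remaining state, whose mass we call $\mu$. In the expression for the cost, $c_o$ decreases by $w_k$ for a probing son and changes by $Z_o-\rho\mu$ for a leaf.

At such a leaf, let $j>k$ be the least index having a state of positive mass. Then $Z_o\le R_{j-1}\le3w_j$ and $\mu\ge w_j/2$. Thus

$$Z_o-\rho\mu\le(3-\rho/2)w_j<w_k.$$

The total cost decreases, so $t$ cannot be a fork. □

**Lemma 7:** Let $v$ be a node of the canonical tree that probes index $k$. Suppose $C(v)<\rho r_k$, and suppose the canonical subtree after outcome 0 is the unique optimal continuation there. Then the canonical subtree is the unique optimal continuation at $v$.

*Proof:* Apply Lemma 6. The best leaf costs $\rho r_k$, which excludes (i). In case (iii), a leaf would be optimal after outcome 0 of the canonical probe, so $k=m$. But then every other probe has a certain outcome, which excludes (iii). Only (ii) remains. □

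**Theorem 3:** If $\rho\ge4$, then for every $N\ge1$ there is a deterministic table with $N$ tests whose unique optimal tree has height $N$. If $\rho<4$, then $H_\rho\ge2(4-\rho)^{-1/2}-2$.

*Proof:* We use ladders without blocks and apply Lemma 7 from the bottom upward. Equation (7) holds whenever all $r_k\le1/2$. The canonical costs satisfy $V_k=1+r_kV_{k+1}$ and $V_{m+1}=0$.

For $\rho\ge4$, take $m=N$ and $r_k=1/2$. Then $V_k<2\le\rho r_k$.

For $\rho<4$, take any integer $m$ with $1\le m<2(4-\rho)^{-1/2}-1$. If there is none, the claim is trivial. Put $\theta=\pi/(2m+2)$. Then $2\sin\theta\ge2/(m+1)>\sqrt{4-\rho}$, so $4\cos^2\theta<\rho$. With $j=m+1-k$, set

$$r_k=\frac{\sin j\theta}{\sin j\theta+\sin(j+2)\theta}=\frac{\sin j\theta}{2\cos\theta\,\sin(j+1)\theta}.$$

This is at most $1/2$ because $(j+1)\theta\le\pi/2$. Induction on $j$ gives

$$V_k=\frac{2\cos\theta\,\sin j\theta}{\sin(j+1)\theta}=4r_k\cos^2\theta<\rho r_k. \qquad\square$$

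In the rest of this section, $\rho>\varphi^3$. Choose a rational $r$ with $1/3<r<\varphi^{-2}$, so close to $\varphi^{-2}$ that

$$\rho_0=\frac1{r(1-r)}<\rho.$$

Put $\alpha=1/(1-r)$ and $\beta=1/r$. Then $\alpha+\beta=\alpha\beta=\rho_0$, and $\alpha<\beta$ are the fixed points of $x\mapsto\rho_0/(\rho_0-x)$.

To show that a fork cannot be postponed, we introduce a *model table*. It has the states $(j,o)$ for $j\ge1$ and $o\in\{0,1\}$, with probabilities $(1-r)r^{j-1}/2$. Its tests are a probe for each state, a fork revealing $o$, and a dummy test that always gives 0.

**Lemma 8:** There is a constant $\kappa>1+\alpha$ such that every finite tree for the model table whose root is not the fork costs at least $\kappa$.

*Proof:* Exclude $k_0$ states with $o=0$ and $k_1$ states with $o=1$, where $k_0+k_1\le k$. By convexity, the remaining probability is at least

$$\frac{r^{k_0}+r^{k_1}}2\ge e_k:=\frac{r^{\lfloor k/2\rfloor}+r^{\lceil k/2\rceil}}2 .$$

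Follow outcome 0 from the root until a leaf or the fork is met, say after $k$ tests. If it is a leaf, the guess covers only one more state, so the cost is at least

$$B_k=\sum_{i<k}e_i+\rho e_{k+1}.$$

If it is the fork, then $k\ge1$. Let $k_o$ be the number of states already probed on side $o$. Follow outcome 0 on that side through $i$ further tests to a leaf. Since $\rho r>\alpha$, this part contributes at least

$$\tfrac12r^{k_o}\bigl(1+r+\dots+r^{i-1}+\rho r^{i+1}\bigr)\ge\tfrac12r^{k_o}\alpha .$$

Hence the cost is at least

$$A_k=\sum_{i<k}e_i+(1+\alpha)e_k.$$

Both sequences satisfy $X_{k+2}=g(X_k)$ with the increasing function $g(X)=(3+r)/2+rX$. We have $A_0=1+\alpha$ and

$$A_1=1+\alpha+\frac r2,\qquad B_0>\alpha+\frac\beta2,\qquad B_1=1+\rho r,\qquad g(1+\alpha)=\alpha+\frac{1+3r}2 .$$

These four quantities exceed $1+\alpha$, and all terms with $k\ge2$ are at least $g(1+\alpha)$. Let $\kappa$ be the least of the four. □

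**Theorem 4:** For every $\rho>2+\sqrt5$, there is an integer $L$ with the following property. For every $n\ge1$, some ladder table with $n$ blocks and $(2L+1)n+2$ tests has the canonical tree as its unique optimal tree. Its ratios belong to a finite set of rationals depending only on $\rho$. Consequently, $S_\rho(N)=2^{\Theta(N)}$.

*Proof:* Put

$$\gamma_0=\rho_0-2+r,\qquad \gamma_i=\frac{\rho_0}{\rho_0-\gamma_{i-1}}\quad(i\ge1).$$

Each of the inequalities $1+\alpha<\gamma_0<\beta$ is equivalent to $r^2-3r+1>0$, which holds because $r<\varphi^{-2}$. Hence $\gamma_i$ decreases to $\alpha$.

Take $n$ consecutive blocks, each with the ratios $\gamma_L/\rho_0,\dots,\gamma_1/\rho_0$ in this order. Follow them by two indices of ratio $1/2$. All ratios lie in $(r,1/(2-r)]$, so they are below $2/3$ and satisfy $r_k(2-r_{k+1})<1$. The latter means $w_{k+1}<w_k$ for $k<m$. Since $w_{m+1}=w_m$, Eq. (7) holds.

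Take $L$ so large that $1+\gamma_L\le\gamma_0$. The canonical cost after the last block is $3/2<\gamma_0$. Since $1+\gamma_i\gamma_{i-1}/\rho_0=\gamma_i$, upward induction shows that a probe node of ratio $\gamma_i/\rho_0$ in a block costs at most $\gamma_i$, and a fork node costs at most $1+\gamma_L$. Thus every probe node, including those of the last two indices, satisfies $C(v)<\rho r_k$.

It remains to treat the fork nodes. Choose an integer $J$ and a number $\delta\in(0,1)$ such that

$$\kappa':=(1-\delta)\bigl(\kappa-(2J+2+\rho)r^J\bigr)>1+\alpha.$$

As $L\to\infty$, the first $J$ ratios of a block tend to $\alpha/\rho_0=r$. We can therefore fix $L\ge J$, independently of $n$, so that two more conditions hold. First, $1+\gamma_L<\kappa'$. Second, at a canonical fork node, each of the block's first $2J$ states has posterior probability at least $1-\delta$ times its probability in the model table.

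Let $T$ be a continuation at this node that does not start with the block's fork. Convert $T$ into a randomized tree for the model table as follows. Keep that fork and the probes of the first $2J$ states. Simulate every other test free of charge, using 0 for a probe and a fair bit for a fork. If the root is simulated, execute the dummy test there. Replace guesses outside the first $2J$ states arbitrarily.

Under each of the first $2J$ states, the new tree costs no more than $T$. The other model states have total probability $r^J$, and the cost under each is at most $2J+2+\rho$. Lemma 8 applies to every realization of the new tree, so

$$\kappa\le\frac{C(T)}{1-\delta}+(2J+2+\rho)r^J.$$

Thus $C(T)\ge\kappa'>1+\gamma_L$, and $T$ is not optimal.

Together with Lemma 7, upward induction proves that the canonical tree is the unique optimum. It has at least $2^n$ leaves. The bound $S_\rho(N)\le2^N$ is trivial. □

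## 5. Complexity of the Design

To obtain hardness, we duplicate some probes. This creates many optimal trees, and states of very small probability then break the ties according to a Boolean formula. The argument is stated for any $b$.

**Definition:** A table is *layered* if its tests are divided into forks and deterministic probes, all $P_t(o|u)$ lie in $\{0,1/2,1\}$, and it has a unique optimal tree $T^*$ with the following properties. Null outcomes are defined as in Sect. 4.

(a) Every node has positive probability, and every non-null outcome leads to a leaf.

(b) All root-to-leaf paths of null outcomes have the same length $\tau$. At each step, these paths all execute forks or all execute probes. No test occurs at two different steps.

(c) Each fork step is followed by a probe step, and the last three steps are probe steps.

**Lemma 9:** Fix $b$ and a rational $\rho$. Suppose that a rational layered table with $n$ fork steps can be constructed in time polynomial in $n$, together with its optimal cost and the step of each test. Then $\mathrm{DESIGN}(b,\rho)$ is PSPACE-hard. If the same is possible with $n+2$ probe steps and no fork, the problem is NP-hard for deterministic tables.

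*Proof:* For the first claim, we reduce from the PSPACE-complete problem [11] of deciding

$$\forall X_1\exists Y_1\cdots\forall X_n\exists Y_n\ \Phi,$$

where $\Phi$ is a conjunction of clauses, each having at most three literals on distinct variables.

Let $X_i$ be the outcome at the $i$th fork step, and let $d_i\le\tau-2$ be the next step. Replace each probe of step $d_i$ by two identical copies, named "$Y_i=0$" and "$Y_i=1$".

The optimal trees are now exactly those obtained from $T^*$ by selecting a copy at each node of these steps. To see this, take an optimal tree and turn its nodes of probability zero into leaves. No remaining path uses both copies of a probe, because the second outcome would be certain. Identifying the copies therefore gives $T^*$, and by (a) nothing was pruned. Thus the optimal trees correspond to the strategies that choose each $Y_i$ as a function of $X_1,\dots,X_i$.

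Consider a clause $\Gamma$ whose existential variables are $Y_{i_1},\dots,Y_{i_k}$, where $i_1<\dots<i_k$ and $0\le k\le3$. For each $\sigma\in\{0,1\}^k$, add a *light state* $(\Gamma,\sigma)$ with the following outcomes.

- If $X_i$ occurs in $\Gamma$, a fork of the $i$th fork step gives the value that falsifies its literal. Other forks give fair bits.
- A probe named "$Y_{i_j}=\xi$" gives 1 if $\xi\ne\sigma_j$.
- A probe of step $\tau-1$ gives 1 if $\sigma$ satisfies an existential literal of $\Gamma$.
- In all other cases, probes give 0.

Give each of the $\ell$ light states the prior weight $\varepsilon$. Before normalization, a tree costs $C_0+\varepsilon C_1$, where $C_0$ is its former cost and $0\le C_1\le\ell(N+\rho)$. Here $N$ counts the copies. Every value of $C_0$ is a multiple of $1/E$, where $E$ is $2^N$ times the product of the denominators of $\rho$ and the former priors. Set

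$$\varepsilon=\frac1{2E\ell(N+\rho)}.$$

An optimal tree must then minimize $C_0$ first and $C_1$ second. In particular, it corresponds to a strategy and never guesses a light state.

Fix a strategy and a clause $\Gamma$. The fork outcomes have the same distribution under all $2^k$ light states of $\Gamma$, so we may fix these outcomes in common. Exactly $2^{k-j}$ of the states first disagree with the strategy at $Y_{i_j}$ and stop at step $d_{i_j}$. The one remaining state stops at step $\tau-1$ if the resulting assignment satisfies $\Gamma$, and at step $\tau$ otherwise. Hence $\Gamma$ contributes $c_\Gamma+\pi_\Gamma$ to $C_1$, where

$$c_\Gamma=2^k\rho+\sum_{j=1}^k2^{k-j}d_{i_j}+\tau-1 .$$

Here $\pi_\Gamma$ is the probability that the strategy falsifies $\Gamma$ when the $X_i$ are uniform subject to its universal literals being false.

All $\pi_\Gamma$ vanish exactly when the strategy is winning. Therefore the formula is true exactly when the normalized table has a tree of cost at most

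$$\frac{C_0(T^*)+\varepsilon\sum_\Gamma c_\Gamma}{1+\varepsilon\ell}.$$

All these numbers can be computed in polynomial time.

For the second claim, omit the $X_i$ and put $d_i=i$. The same construction reduces 3-SAT [11] to the problem for deterministic tables. □

**Theorem 5:** For fixed rational $\rho>0$, the problem $\mathrm{DESIGN}(2,\rho)$ is

(i) in P if $\rho<4$;

(ii) NP-complete, even for deterministic tables, if $4\le\rho<2+\sqrt5$;

(iii) PSPACE-complete, even if all $P_t(o|u)$ lie in $\{0,1/2,1\}$, if $\rho>2+\sqrt5$.

*Proof:* The dynamic programming procedure of Ref. (1) compares the best leaf with Eq. (2) for every unused test. Its recursion depth is at most $N$. When it works with joint probabilities, all numbers have a common denominator of polynomial length. Thus the problem is in PSPACE.

For $\rho<4$, Theorem 2 allows the recursion to be cut at a constant depth, which gives polynomial time. For $\rho<2+\sqrt5$, Theorem 1 makes a reduced tree a certificate that can be checked in polynomial time.

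The ladders of Theorem 3 with $\rho\ge4$ and $N\ge3$, and those of Theorem 4, are layered. Their priors are products of $O(N)$ fixed rationals. Each state always uses the same known number of tests in the canonical tree, so the optimal cost is computable in polynomial time. Lemma 9 gives both hardness claims. □

The corresponding classification for $b\ge3$ is proved in Appendix 2.

## 6. Conclusion

For binary tests and the cost $W+\rho D$, the worst-case size of the smallest optimal tree passes from bounded to polynomial at $\rho=4$, and from polynomial to exponential just above $\rho=2+\sqrt5$. The complexity of exact design changes at the same two points. The weights 6 and 8 used in Ref. (1) both lie in the PSPACE-complete range.

The lower bounds use a growing number of states, so they do not determine the running time on the random four-state tables of Ref. (1). The critical weights for each fixed number of states are not determined here. Neither is the exact order of $S_\rho(N)$ in the middle range, which lies between $N$ and $N^3$.

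## Appendix 1

This appendix proves Lemma 5. We use the notation of Sect. 3, with $\rho<4$ and $1\le x<\rho$. For $0\le s<\rho$,

$$\frac\rho{\rho-s}-s=\frac{(s-\rho/2)^2+\rho(4-\rho)/4}{\rho-s}\ge\psi(s).$$

If $h=0$, Eq. (5) therefore gives $C(v)-x\ge\psi(x)$. If $h=1$, then $y\ge1$, and Eq. (3) gives

$$C(v)\ge2+p(x-1)\ge1+\frac\rho{\rho-(x-1)}\ge x+\psi(x-1).$$

Let $h\ge2$. Put $a=\rho-1-x$ and $z=x-y$. Since $C(v)-x=1-qz$, it suffices to show $qz\le14/15$, and we may assume $z>0$. Equations (4) and (6) give $a>0$, and hence $\rho>2$. Also,

$$a+z=\rho-1-y\le3-y\le2.$$

*Case 1: $h\ge3$.* Lemma 2 and Eq. (4) give $q(a+z)<\frac34\bigl(pa+q(a+z)\bigr)$, that is, $q(4a+z)<3a$. Since $(a+z)(4a+z)-9az=(2a-z)^2$,

$$qz<\frac{3az}{4a+z}\le\frac{a+z}3\le\frac23 .$$

*Case 2: $h=2$ and $y\ge8/5$.* Equation (3) gives $q<(2+a)/(3+a)$, and $z\le7/5-a$. Thus

$$qz<\frac{14/5-3a/5-a^2}{3+a}<\frac{14}{15}.$$

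*Case 3: $h=2$ and $y<8/5$.* Since $y<2$, exactly one son of the second son is a leaf, say $l$. In the notation of Lemma 2,

$$qy\ge2q-\omega_l+\rho(\omega_l-s_l)\ge2q-s_l,$$

so $M\ge q(2-y)$. Equation (4) then gives

$$pa>q\bigl(2-(\rho-1)(y-1)\bigr)\ge q(5-3y),$$

and hence $z<3-y-(q/p)(5-3y)$.

If $q\le1/4$, then $qz\le1/2$. Otherwise $q/p>1/3$, and the last bound on $z$ increases with $y$. Substitute $y=8/5$ and use $q/p\ge4q-1$, which is equivalent to $(2q-1)^2\ge0$. This gives $z<4(2-q)/5$, so $qz<4q(2-q)/5\le4/5$. □

## Appendix 2

This appendix treats $b\ge3$. Put

$$\rho_1=\frac{b-1}{b-2},\qquad \rho_2=\begin{cases}9/4,&b=3,\\ (b-2)/(b-3),&b\ge4.\end{cases}$$

**Theorem A1:** Fix $b\ge3$ and $\rho>0$, with $\rho$ rational in the complexity statements.

(i) If $\rho\le\rho_1$, reduced trees have height at most 1, and $\mathrm{DESIGN}(b,\rho)$ is in P.

(ii) If $\rho_1<\rho\le\rho_2$, their worst-case size is $\Theta(N)$, and the problem is NP-complete.

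(iii) If $\rho>\rho_2$, their worst-case size is $2^{\Theta(N)}$, and the problem is PSPACE-complete.

*Proof:* We first prove the upper bounds. Let $v$ be an internal node of a reduced tree, and let $d_l$ be the depth below $v$ of a leaf $l$ of its subtree. Define $M$ and $s_l$ as in Sect. 3. Comparison with the best leaf gives $\rho M<\rho-C(v)\le\sum_l(\rho-d_l)s_l$, so

$$\sum_l(\rho-d_l)_+>\rho. \tag{A·1}$$

This inequality persists when $\rho$ is increased. Let $j_1$ and $j_2$ count the leaves of depth 1 and 2. For $\rho\le2$, it reads $j_1(\rho-1)_+>\rho$. It therefore forces $j_1=b$ when $\rho\le\rho_1$, and $j_1\ge b-1$ when $b\ge4$ and $\rho\le\rho_2$.

For $b=3$ and $\rho\le9/4$, it forces $5j_1+j_2>9$. If two sons had height at least 2, each would have at most two leaves as sons. Then $5j_1+j_2$ would be at most 9, whether or not the third son is a leaf. Thus, for all $b\ge3$ and $\rho\le\rho_2$, the nodes of height at least 2 form a path, and the size is $O(N)$. Membership in P, NP, and PSPACE follows as in Theorem 5.

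For the lower bounds, we build layered tables from *stages*. The states within a stage are equiprobable.

- A probe stage has states $1,\dots,b-1$ and a probe giving $j$ on state $j$.
- For $b\ge4$, a fork stage has states $2,\dots,b-1$ and a fork giving $j$ on state $j$.
- For $b=3$, a fork stage has a state $*$ and four states $(o,j)$, where $o\in\{0,1\}$ and $j\in\{1,2\}$. Its fork gives $o$ on $(o,j)$ and 2 on $*$. It also has a probe, which gives $j$ on $(o,j)$ and 1 on $*$.

Outside its own stage, a probe gives 0 and a fork gives a fair bit. Stage $i$ has total probability $(1-r)r^{i-1}$, and one terminal state takes the remainder. For $\rho>\rho_1$, use $n+2$ probe stages. For the lower bounds in (iii), repeat a fork stage followed by a probe stage $n$ times, and add two probe stages. The canonical tree executes the tests stage by stage, with a stage's fork before its probe, until the state is identified.

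At an internal node of this tree, the surviving states of the current stage are equiprobable and have total posterior probability $1-O(r)$. The canonical subtree costs $c+O(r)$, uniformly in $n$, where $c=9/5$ at a fork with $b=3$ and $c=1$ elsewhere.

Now condition on these surviving states. The best leaf costs $\rho(b-2)/(b-1)$ at a probe node, $\rho(b-3)/(b-2)$ at a fork with $b\ge4$, and $4\rho/5$ at a fork with $b=3$. In the stated ranges, each exceeds $c$.

A tree starting with a noncanonical test has conditional cost at least 2. Indeed, that test either gives no information on the survivors, or it is the probe of a fork stage with $b=3$ and leaves at least two equiprobable states. In both cases, a further test costs at least 1 and a leaf costs more than 1.

Hence, for a sufficiently small rational $r$ independent of $n$, the canonical choice is strictly best at every node. The canonical tree is the unique optimum, and the table is layered. The first family has height $n+2$. The second has at least $2^n$ leaves and $O(n)$ tests. Their optimal costs are computed as in Theorem 5, and Lemma 9 gives the hardness claims. □
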